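\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lb}{\bar{\ell}}
\newcommand{\dg}{\,\mathrm{d}\gamma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}

\title{Exact Asymptotics of the Minimax Risk for Detecting\\
Correlated Gaussian Databases in Two High-Dimensional Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two databases, each holding $d$ Gaussian features for $n$ users, are either independent or have a known correlation $\rho$ after an unknown reordering of the rows. The threshold for telling these cases apart is known. This paper computes the minimax risk itself, up to a factor $1+o(1)$, in two regimes. In the first, $n\to\infty$, $d\rho^4\to0$, and $V=(1-\rho^2)^{-d}-1$ is $o(\sqrt n)$. Within this regime, the risk is asymptotic to $2\Phi(-\sqrt V/2)$ if and only if $V=o(n^{1/3})$. An explicit corrected formula holds throughout the regime, and fails when $V$ is of order $\sqrt n$. The second regime includes all sequences with $n\to\infty$, $\rho\to0$, and $d\rho^2\ge(6+4\sqrt2+\epsilon)\ln n$, and there the risk obeys a Bahadur--Rao formula. In each regime, a polynomial-time test attains the minimax risk up to a factor $1+o(1)$.
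\end{abstract}

\section{Introduction}
Removing the names from a database does not make it safe to publish, since its rows can often be linked to those of a second, correlated database~\cite{NS}. The \textit{database alignment} problem~\cite{CMK,DCK} asks how much correlation such an attack needs. Before attempting an alignment, one may ask whether the two databases describe the same users at all.

K and Nazer~\cite{KN} posed this \textit{detection} question for $n$ users with $d$ Gaussian features and correlation $\rho$. They showed that the minimax risk $R^*$, the smallest achievable sum of the two error probabilities, is at most $2\exp(-d\rho^2/60)$. They also showed that $R^*\to1$ if $\rho^2=o(1/(d\sqrt n))$ and $d=\Omega(\ln n)$. Later work~\cite{EH,JWX} closed the gap between these conditions: in growing dimension, the transition occurs when $d\rho^2$ is of constant order. These results say when the risk tends to $0$ or $1$. They do not give its value inside the transition or its size beyond it.

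This paper determines $R^*$ with vanishing \emph{relative} error in two regimes. For $n\to\infty$ and $d\rho^4\to0$, we cover the whole transition and continue up to $d\rho^2=\frac12\ln n-\omega(1)$, where the risk is already exponentially small in a power of $n$. For example, if $n,d\to\infty$ and $d\rho^2\to c$, then
\[
R^*\to2\Phi\big(-\tfrac12\sqrt{e^c-1}\big).
\]
We also treat a regime of strong correlation, with $|\rho|$ bounded away from $1$. The range between the two regimes is left open.

\subsection{Related Work}
Elimelech and Huleihel~\cite{EH} removed the dependence on $n$ from the converse of~\cite{KN}. The case $d=1$ and general feature distributions were studied in~\cite{EH2} and~\cite{PH}, and Tamir~\cite{Tamir} bounded the errors of a test that counts highly correlated pairs. In statistics, the model is called the broken sample problem~\cite{BH}. The closest earlier work is that of Jiao, Wu, and Xu~\cite{JWX}. They found the sharp detection thresholds, and analyzed the limiting optimal power when the law of a matched pair is held fixed. Here that law varies with $n$, and the second moment of the likelihood ratio need not stay bounded. A sequel~\cite{GWX} treats unknown linear dependencies. For other planted models, Wee and Mao~\cite{WM} found the limiting error for detecting a matching in a random graph, and Goswami and Mukherjee~\cite{GM} studied the rate of decay of the risk in submatrix detection.

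Several ideas in our proofs come from earlier work. Exponential tilting followed by a normal approximation is the method of Cram\'er and of Bahadur and Rao~\cite{BR}. Han and Niles-Weed~\cite{HNW} compared permutation mixtures with product measures through an orthogonal expansion and permanents of positive semidefinite matrices, and we follow their approach. Their bounds involve a trace that need not be small in our setting. We therefore prove a bound in terms of the Frobenius norm, which is the leading quantity in McCullagh's approximation of the permanent~\cite{McC}. Lemma~\ref{lem:local} uses the standard description of the noise operator by random restrictions~\cite{OD}. For strong correlation, we apply the union bound of Dai et al.~\cite{DCK} to a tilted pair of databases.

\subsection{Outline}
Section~\ref{sec:problem} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:ach} analyzes the two tests, and Section~\ref{sec:conv} proves the matching lower bounds. The appendices contain the remaining proofs and the inequalities we use.

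\section{Problem Statement}\label{sec:problem}
\noindent\textbf{Notation.} Let $\gamma=\mathcal N(0,\mathbf I_d)$, let $\|\cdot\|$ be the norm of $L^2(\gamma)$, and let $\Phi$ be the standard normal distribution function. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\one$ for the all-ones vector, and $x_+=\max\{x,0\}$. The permutations of $[n]=\{1,\dots,n\}$ form the set $S_n$. Limits are taken along sequences of triples $(n,d,\rho)$ with $0<|\rho|<1$, and $a\sim b$ means $a/b\to1$.

\subsection{Probabilistic Database Model}
We observe $X^n=(X_1,\dots,X_n)$ and $Y^n=(Y_1,\dots,Y_n)$, with entries in $\mathbb R^d$. Under $\P_0$, all $2n$ vectors are independent with law $\gamma$. Under $\P_{1|\sigma}$, the pairs $(X_i,Y_{\sigma_i})$ are independent, and each consists of $d$ independent pairs of standard normal variables that are jointly Gaussian with correlation $\rho$. The likelihood ratio of one matched pair is
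\begin{equation}\label{eq:ell}
\ell(x,y)=\ell_x(y)=(1-\rho^2)^{-d/2}\exp\Big(\frac{\rho|x+y|^2}{4(1+\rho)}-\frac{\rho|x-y|^2}{4(1-\rho)}\Big).
\end{equation}
We abbreviate $\ell=\ell(X_1,Y_1)$. For $|(1-s)\rho|<1$, a Gaussian integral gives
\begin{equation}\label{eq:psi}
\psi(s)\triangleq\ln\E_0\ell^s=\frac d2\Big[(1-s)\ln(1-\rho^2)-\ln\big(1-(1-s)^2\rho^2\big)\Big].
\end{equation}
In particular, $V\triangleq\E_0(\ell-1)^2=(1-\rho^2)^{-d}-1$.

\subsection{Detection}
The coefficient $\rho$ is known and $\sigma$ is not. The risk of a test $\phi$ and the minimax risk are
\[
R(\phi)\triangleq\P_0\{\phi=1\}+\max_{\sigma\in S_n}\P_{1|\sigma}\{\phi=0\},\qquad R^*\triangleq\inf_\phi R(\phi).
\]
Let $L_\sigma=\prod_i\ell(X_i,Y_{\sigma_i})$ and $L=\frac1{n!}\sum_\sigma L_\sigma$. The test that accepts the alternative when $L>1$ is Bayes for the uniform prior, and its errors do not depend on $\sigma$. It is therefore minimax, and
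\begin{equation}\label{eq:bayes}
R^*=\E_0\min\{1,L\}=1-d_{\mathrm{TV}}(\P_0,L\P_0).
\end{equation}

\section{Main Results}\label{sec:results}
The \textit{moderate regime} is defined by
\begin{equation}\label{eq:M}
n\to\infty,\qquad d\rho^4\to0,\qquad V=o(\sqrt n).\tag{M}
\end{equation}
Given the first two conditions, the third says that $d\rho^2-\frac12\ln n\to-\infty$. In that range, the second condition is automatic if $d=\omega(\ln^2n)$. Define
\[
u\triangleq\frac{\ell-1}{n},\qquad\Lambda(s)\triangleq n^2\,\E_0\big[(1+u)^s-1\big],\qquad\cE\triangleq-\min_{0\le s\le1}\Lambda(s).
\]
By~\eqref{eq:ell}, $\Lambda$ is an explicit integral over two independent $\chi^2_d$ variables. Our first test, $\phi_T$, accepts the alternative when the statistic
\[
T\triangleq\sum_{j=1}^n\xi(Y_j),\qquad\text{where}\quad\xi\triangleq\ln\tau(\lb),\quad\lb\triangleq\frac1n\sum_{i=1}^n\ell_{X_i},\quad\tau(v)\triangleq v+\big(\tfrac12-v\big)_+^6,
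\]
is positive. It takes $O(n^2d)$ operations. The function $\tau$ only serves to keep the argument of the logarithm at least $1/64$.

The \textit{strong regime} is defined by the requirements that $\limsup|\rho|<1$, that the equation $n\psi'(s)=\ln n!$ has a solution $s\in(0,1)$, and that
\begin{equation}\label{eq:S}
\beta\triangleq n(1-r^2)^{d/4}\to0,\qquad\text{where}\quad r\triangleq\frac{s\rho}{1-(1-s)\rho^2}.\tag{S}
\end{equation}
Our second test, $\phi_{\max}$, accepts the alternative when $\max_\sigma L_\sigma>n!$. Computing it is a linear assignment problem.

\begin{theorem}[Detection Achievability]\label{thm:ach}
\leavevmode
\begin{enumerate}
\item[(a)] In the moderate regime, $R(\phi_T)\le(1+o(1))R_{\mathrm M}$, where
\[
R_{\mathrm M}\triangleq2\Phi\big(-\sqrt{2\cE}\big).
\]
\item[(b)] In the strong regime, $R(\phi_{\max})\le(1+o(1))R_{\mathrm S}$, where
\[
R_{\mathrm S}\triangleq\frac{(n!)^{1-s}\,e^{n\psi(s)}}{s(1-s)\sqrt{2\pi n\psi''(s)}}.
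\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Detection Converse]\label{thm:conv}
In the moderate regime, $R^*\ge(1-o(1))R_{\mathrm M}$, and hence $R^*\sim R_{\mathrm M}$. In the strong regime, $R^*\ge(1-o(1))R_{\mathrm S}$, and hence $R^*\sim R_{\mathrm S}$.
\end{theorem}

The two bounds of~\cite{KN} differ in their dependence on $n$. The next result shows that, in the moderate regime, the number of users begins to affect the risk exactly at $d\rho^2=\frac13\ln n+O(1)$.

\begin{corollary}\label{cor:third}
In the moderate regime, if $V^3/n\to t\in[0,\infty]$, then
\[
\frac{R^*}{2\Phi(-\sqrt V/2)}\to e^{t/16}.
\]
\end{corollary}

The condition $V=o(\sqrt n)$ cannot be weakened to $V=O(\sqrt n)$.

\begin{proposition}\label{prop:sharp}
If $n\to\infty$, $d\rho^4\to0$, and $V^2/n\to t\in(0,\infty)$, then $\limsup R^*/R_{\mathrm M}\le e^{-15t/128}$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:results}. For comparison, we recall the known thresholds.

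\begin{theorem}[Detection Thresholds, {\cite[Theorem 3]{EH}, \cite[Table 1]{JWX}}]\label{thm:known}
Let $n\to\infty$. If $d\rho^2\to0$, then $R^*\to1$. If $d\to\infty$, then $R^*\to0$ if and only if $d\rho^2\to\infty$.
\end{theorem}

\begin{remark}
Let $n,d\to\infty$ and $d\rho^2\to c$. Corollary~\ref{cor:third} gives $R^*\to2\Phi(-\frac12\sqrt{e^c-1})$. By the central limit theorem, the sum-of-inner-products test of~\cite{KN} with its best threshold has limiting risk $2\Phi(-\frac12\sqrt c)$. Thus a risk of $0.1$ requires $c\approx10.8$ with that test, and $c\approx2.47$ with $\phi_T$.
\end{remark}

\begin{remark}
Let $\rho\to0$, $d\rho^2\to\infty$, and $d\rho^2\ge(6+4\sqrt2+\epsilon)\ln n$ for a fixed $\epsilon>0$. Put $x=\ln n/(d\rho^2)$. Since $\psi'(s)=d\rho^2(s-\frac12+o(1))$, we get $s=\frac12+x+o(1)$ and
\[
\ln\beta\le d\rho^2\big(x-\tfrac14(\tfrac12+x)^2+o(1)\big)\to-\infty.
\]
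Such sequences therefore lie in the strong regime. For $d=\omega(\ln^2n)$, the range in which we do not determine the asymptotics of $R^*$ is roughly $\frac12\ln n\le d\rho^2\le11.66\ln n$. We do not claim that the constant $6+4\sqrt2$ is optimal.
\end{remark}

\section{Achievability}\label{sec:ach}
We start with the moderate regime. By passing to subsequences, we may assume that either $V\to0$ or $V\ge V_0$ for a constant $V_0>0$. In the first case, Theorem~\ref{thm:known} and~\eqref{eq:bayes} show that every permutation-invariant test has risk tending to $1$. Also $\Lambda''=O(n^2\E_0u^2)=O(V)$ and $\Lambda(0)=\Lambda(1)=0$, so $\cE\to0$, and all of our claims hold. From now on $V\ge V_0$, and implied constants may depend on $V_0$.

Let $K(x,x')=\int\ell_x\ell_{x'}\dg$, which is~\eqref{eq:ell} with $\rho^2$ in place of $\rho$. Let $\kappa(x)=\|\ell_x-1\|^2=K(x,x)-1$, so that $\int\kappa\dg=V$.

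\begin{lemma}\label{lem:moments}
Let $n\to\infty$, $d\rho^4\to0$, and $V_0\le V=O(\sqrt n)$. Then, for each fixed $p\ge1$,
\[
\iint(K-1)^2\dg\dg\to0,\qquad\|\kappa-V\|=o(V),\qquad\E_0\ell^p\sim(1+V)^{p(p-1)/2}.
\]
Moreover, $\Lambda''\sim V$ and $\Lambda^{(4)}=o(V)$ uniformly on $[0,1]$. The minimizer $s$ of $\Lambda$ tends to $\frac12$, and $\cE\sim V/8$.
\end{lemma}
\begin{proof}
The double integral equals $(1-\rho^4)^{-d}-1$. Next, $\ln(1+V)=d\rho^2+o(1)$ and
\[
\int K(x,x)^2\dg=(1-\rho^4)^{-d}\Big(1-\frac{4\rho^2}{1+\rho^2}\Big)^{-d/2}\sim(1+V)^2,
\]
which gives the second claim. The third follows from~\eqref{eq:psi}. It implies
\begin{equation}\label{eq:fivehalf}
n^2\,\E_0|u|^{5/2}=O(V^{15/8}/\sqrt n)=o(V).
\end{equation}
For $u\ge-\frac12$ and $s\in[0,1]$, both $(1+u)^s\ln^2(1+u)-u^2$ and $(1+u)^s\ln^4(1+u)$ are $O(|u|^{5/2})$. This gives the estimates on $\Lambda''$ and $\Lambda^{(4)}$. The rest follows from $\Lambda(0)=\Lambda(1)=0$.
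\end{proof}

In the moderate regime, $s$ denotes this minimizer, so $\Lambda(s)=-\cE$ and $\Lambda'(s)=0$. Set
\[
J\triangleq\int_0^\infty e^{-x/2}\,\frac{e^{-x^2/(2V)}}{\sqrt{2\pi V}}\,\mathrm dx=e^{V/8}\,\Phi(-\sqrt V/2)=\Theta(V^{-1/2}).
\]
On $(0,\infty)$, the function $e^{x^2/2}\Phi(-x)$ decreases and $xe^{x^2/2}\Phi(-x)$ increases. Since $\sqrt{2\cE}\sim\sqrt V/2$, it follows that
\begin{equation}\label{eq:RM}
R_{\mathrm M}\sim2e^{-\cE}J.
\end{equation}

The risk can be far smaller than the probability that $X^n$ is atypical, so we cannot simply discard atypical databases. Part (a) of the next lemma controls their contribution. The proof is in Appendix~\ref{app:ach}.

\begin{lemma}\label{lem:func}
Assume~\eqref{eq:M}. Let $A$ be a constant, and let $f,g:[0,\infty)\to\mathbb R$ be allowed to vary with $n$.
\begin{enumerate}
\item[(a)] Suppose $f(1)=0$ and $|f^{(k)}|\le A$ for $1\le k\le4$. Let $F_f=n\int f(\lb)\dg$ and $\mu_f=n^2\E_0f(1+u)$. Then $\E e^{p(F_f-\mu_f)}\to1$ for each fixed real $p$. In particular, $\E(F_f-\mu_f)^2\to0$.
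\item[(b)] Suppose $|g|,|g'|,|g''|\le A$. Then $\E\sum_{i=1}^n\big(\int\ell_{X_i}\,g(\lb)\dg-g(1)\big)^2\to0$.
\end{enumerate}
\end{lemma}

\subsection{Tilting}
Since $T$ is permutation invariant, we may take $\sigma=\id$. Given $X^n$, the $Y_j$ are then independent under both hypotheses. For $b\in\{0,1\}$ and $k\in\{0,1,2,4\}$, define
\[
w^0_j=e^{s\xi},\qquad w^1_j=\ell_{X_j}e^{(s-1)\xi},\qquad a^b_{j,k}=\int w^b_j\,\xi^k\dg-1_{\{k=0\}},\qquad M_b=\prod_{j=1}^n(1+a^b_{j,0}).
\]
Given $X^n$, let $\Q_b$ make the $Y_j$ independent, with laws proportional to $w^b_j\gamma$. Put
\[
\Omega_0(x)=e^{-sx}1_{\{x>0\}},\qquad\Omega_1(x)=e^{(1-s)x}1_{\{x\le0\}},\qquad\Omega=\Omega_0+\Omega_1.
\]
The conditional error probabilities of $\phi_T$ are
\begin{equation}\label{eq:tilt}
\P_0\{T>0\mid X^n\}=M_0\,\E_{\Q_0}\Omega_0(T),\qquad\P_{1|\id}\{T\le0\mid X^n\}=M_1\,\E_{\Q_1}\Omega_1(T).
\end{equation}
We measure how atypical $X^n$ is by
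\[
\cD\triangleq\sum_{b,k}\Big[\Big(\sum_ja^b_{j,k}-\Lambda^{(k)}(s)\Big)^2+\sum_j(a^b_{j,k})^2\Big].
\]
Observe that $\sum_ja^b_{j,k}=F_f$ for
\begin{equation}\label{eq:fs}
f(v)=v^b\,\tau(v)^{s-b}\ln^k\tau(v)-1_{\{k=0\}}.
\end{equation}
These functions have uniformly bounded derivatives of orders one to five when $s\in[\frac14,\frac34]$. Since $1+u\ge\frac12$, they satisfy $\mu_f=\Lambda^{(k)}(s)=O(V)$. Further, $\sum_j(a^0_{j,k})^2=F_f^2/n$, while $\sum_j(a^1_{j,k})^2$ is the sum in Lemma~\ref{lem:func}(b) for $g=\tau^{s-1}\ln^k\tau$. Finally, $M_b\le\exp(\sum_ja^b_{j,0})$. Lemma~\ref{lem:func} therefore gives
\begin{equation}\label{eq:D}
\E\cD\to0,\qquad(\E M_b^4)^{1/4}=O(e^{-\cE}).
\end{equation}

\begin{lemma}\label{lem:tilt}
There is a constant $c>0$ such that the following hold for $b,b'\in\{0,1\}$ and any sequence $\varepsilon\to0$, uniformly in $X^n$.
\begin{enumerate}
\item[(i)] If $\cD\le cV$, then $\E_{\Q_b}\Omega_{b'}(T)=O(J)$.
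\item[(ii)] If $\cD\le\varepsilon$, then $M_b\sim e^{-\cE}$ and $\E_{\Q_b}\Omega_{b'}(T)\sim J$. Moreover, $\sup_x\E_{\Q_0}\Omega\big(x+\sum_{j\in I}\xi(Y_j)\big)=O(J)$ whenever $|I|\ge n/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $b$ and write $\xi_j=\xi(Y_j)$. Let $T_I=\sum_{j\in I}\xi_j$ have mean $\mu$ and variance $v$, and let $G$ be normal with the same mean and variance. The function $\Omega_{b'}$ has total variation $2$. The Berry--Esseen and Cauchy--Schwarz inequalities give, for all $x$,
\begin{equation}\label{eq:BE}
\big|\E\Omega_{b'}(x+T_I)-\E\Omega_{b'}(x+G)\big|\le\frac{16}{v^{3/2}}\Big(\sum_I\E\xi_j^2\sum_I\E\xi_j^4\Big)^{1/2},\qquad\E\Omega_{b'}(x+G)\le\frac{2+o(1)}{\sqrt{2\pi v}}.
\end{equation}
Take $I=\{j:|a_{j,0}|\le\frac12\}$ and $k\in\{1,2,4\}$. For $j\in I$, we have $\E\xi_j^k=a_{j,k}/(1+a_{j,0})=a_{j,k}+O(|a_{j,k}a_{j,0}|)$. For $j\notin I$, we have $|a_{j,k}|\le2|a_{j,k}a_{j,0}|$. Hence
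\begin{equation}\label{eq:sums}
\sum_I\E\xi_j^k=\Lambda^{(k)}(s)+O(\sqrt{\cD}+\cD),\qquad\sum_I(\E\xi_j)^2\le4\cD.
\end{equation}
If $\cD\le cV$ with $c$ small, then $v\ge V/2$ and both sums in~\eqref{eq:BE} are $O(V)$. Conditioning on the summands outside $I$ proves (i).

If $\cD\le\varepsilon$, then $I=[n]$ and $\ln M_b=\sum_ja_{j,0}+O(\cD)=-\cE+o(1)$. By Lemma~\ref{lem:moments} and~\eqref{eq:sums}, we have $\mu\to0$, $v\sim V$, and $\sum\E\xi_j^4=o(V)$. The error in~\eqref{eq:BE} is thus $o(J)$. Since $s\to\frac12$, dominated convergence gives $\sqrt V(\E\Omega_{b'}(G)-J)\to0$. The last claim also follows from~\eqref{eq:BE}, because the $\xi_j$ are identically distributed under $\Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}(a)]
By~\eqref{eq:D}, there is a sequence $\varepsilon\to0$ with $\P\{\cD>\varepsilon\}\to0$, and $\P\{\cD>cV\}=O(1/V)$. Average~\eqref{eq:tilt} over $X^n$, using Lemma~\ref{lem:tilt}, the bound $\Omega_b\le1$, and H\"older's inequality. Each error probability is at most
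\begin{equation}\label{eq:holder}
(1+o(1))e^{-\cE}J+(\E M_b^4)^{1/4}\Big[O(J)\,\P\{\cD>\varepsilon\}^{3/4}+\P\{\cD>cV\}^{3/4}\Big].
\end{equation}
The bracket is $o(J)$, since $\P\{\cD>cV\}\le\E\cD/(cV)=o(1/V)$. Now apply~\eqref{eq:D} and~\eqref{eq:RM}.
\end{proof}

\subsection{Strong Correlation}\label{sec:strong}
Here $s$ is as in the definition of the strong regime, $\Omega(x)=e^{-sx}\min\{1,e^x\}$ as before, and constants may depend on $\limsup|\rho|$. Since $|r|\le|\rho|$, condition~\eqref{eq:S} forces $d\rho^2\to\infty$. It also forces $\ln n\le\psi'(1)/2$ eventually, so $0\le\psi'(s)\le\psi'(1)/2$. From~\eqref{eq:psi}, we have $\psi'(0)\le-d\rho^2/2$, $\psi'(1)\ge d\rho^2/2$, and $\psi''=\Theta(d\rho^2)$ on $[0,1]$. Thus $s$ stays away from $0$ and $1$.

\begin{proof}[Proof of Theorem~\ref{thm:ach}(b)]
Let $\Q=e^{-n\psi(s)}L_\id^s\,\P_0$ and $Z=\ln(L_\id/n!)$. By the union bound,
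\[
R(\phi_{\max})\le n!\,\P_0\{L_\id>n!\}+\P_{1|\id}\{L_\id\le n!\}=\E_0\min\{n!,L_\id\}=(n!)^{1-s}e^{n\psi(s)}\,\E_\Q\Omega(Z).
\]
Under $\Q$, the variable $Z$ has mean zero and variance $v=n\psi''(s)\to\infty$. By~\eqref{eq:ell}, it is a constant plus $N=nd$ independent copies of $aG^2-a'G'^2$, where $G,G'$ are independent standard normals and $|a|,|a'|=\Theta(|\rho|)$. The characteristic function of $Z/\sqrt v$ tends to $e^{-t^2/2}$. Its modulus is at most $(1+ct^2/N)^{-N/2}\le(1+ct^2/2)^{-1}$ for some $c>0$. By Fourier inversion, the density of $Z/\sqrt v$ converges uniformly to the normal density. As $\int\Omega=1/(s(1-s))$,
\begin{equation}\label{eq:llt}
\E_\Q\Omega(Z)\sim\frac1{s(1-s)\sqrt{2\pi v}}.\qedhere
\end{equation}
\end{proof}

\section{Converse}\label{sec:conv}
In the moderate regime, we show that $L/e^T$ is close to $1$ under $\Q_0$. An $L^2$ bound alone is not enough, because the risk comes from the event $T=O(1)$, whose probability under $\Q_0$ is only of order $V^{-1/2}$. The following lemma carries the estimate over to this event.

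\begin{lemma}[Localization]\label{lem:local}
Let $Y_1,\dots,Y_n$ be independent, $T=\sum_j\xi(Y_j)$, and $0\le\Omega\le1$. Suppose that $\sup_x\E\Omega(x+\sum_{j\in I}\xi(Y_j))\le q$ whenever $|I|\ge n/4$. Let $U=\sum_{S\subseteq[n]}U_S$, where the $U_S$ are orthogonal and $U_S$ depends only on $(Y_j)_{j\in S}$. Then
\[
\E\big[\Omega(T)|U|\big]\le\Big(q^2+\frac4n\Big)^{1/2}\Big(\sum_S2^{|S|}\,\E U_S^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $H$ be a uniformly random subset of $[n]$ and set $U^H=\sum_{S\subseteq H}2^{|S|}U_S$. Then $\E_HU^H=U$ and $\E_H\E(U^H)^2=\sum_S2^{|S|}\E U_S^2$. For fixed $H$, integrating first over $(Y_j)_{j\notin H}$ gives $\E[\Omega(T)|U^H|]\le q_H\,\E|U^H|$. Here $q_H=q$ if $|H|\le3n/4$, and $q_H=1$ otherwise. Chebyshev's inequality gives $\E_Hq_H^2\le q^2+4/n$. Average over $H$ and apply Cauchy--Schwarz.
\end{proof}

\subsection{Approximating the Permanent}
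\begin{lemma}\label{lem:perm}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $\nu$, and let $c_1,\dots,c_n\in L^2(\nu)$ have mean zero and covariance matrix $nB$. Define
\[
W=\frac1{n!}\sum_{\sigma\in S_n}\prod_{j=1}^n\big(1+c_{\sigma_j}(Y_j)\big),\qquad\eta=\|B\|_F+\one^\tp B\one.
\]
If $\eta$ is below an absolute constant, then $U=W-1$ has a decomposition as in Lemma~\ref{lem:local} with $\sum_S2^{|S|}\E U_S^2=O(\eta)$.
\end{lemma}
\begin{proof}
Write $(n)_k=n!/(n-k)!$. Expanding the product gives $U=\sum_{S\ne\emptyset}U_S$ with
\[
U_S=\frac1{(n)_{|S|}}\sum_{\pi:S\to[n]\text{ injective}}\ \prod_{j\in S}c_{\pi(j)}(Y_j).
\]
These terms are orthogonal because the $c_i$ are centered. Let $z=B^{1/2}(G+\mathrm iG')/\sqrt2$, where $G,G'$ are independent standard normal vectors, and let $e_k$ be the $k$th elementary symmetric polynomial. Wick's formula gives $\E\prod_{i\in I}z_i\prod_{i\in I'}\bar z_i=\per B_{I,I'}$ for $|I|=|I'|$. Since $(n)_k\ge(n/e)^k$,
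\[
\sum_{|S|=k}\E U_S^2=\frac{n^k}{(n)_k}\sum_{|I|=|I'|=k}\per B_{I,I'}=\frac{n^k}{(n)_k}\,\E|e_k(z)|^2\le e^k\,\E|e_k(z)|^2.
\]
Let $\eta_0$ be the constant of Lemma~\ref{lem:gauss} in Appendix~\ref{app:ineq}. We may assume $\eta>0$, and we set $t=\eta_0/\eta$. The $e_k(z)$ are orthogonal by circular symmetry, so that lemma, applied to $tB$, yields
\[
\sum_kt^k\,\E|e_k(z)|^2=\E\prod_i|1+\sqrt t\,z_i|^2=O(1).
\]
If $t\ge2e$, it follows that $\sum_{k\ge1}(2e)^k\,\E|e_k(z)|^2=O(1/t)=O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}, moderate regime]
Let $\Gamma$ be the matrix with entries $K(X_i,X_{i'})-1$. By Lemma~\ref{lem:moments},
\[
\frac{\E\|\Gamma\|_F^2}{n^2}\le\iint(K-1)^2\dg\dg+\frac{\|\kappa\|^2}n\to0,\qquad\E\|\lb-1\|^2=\frac Vn\to0.
\]
Also, $n\gamma\{\lb<\frac12\}\le F_f$ for $f(v)=4^5(\frac34-v)_+^5$, and $\mu_f=0$ for $n\ge4$. By Lemma~\ref{lem:func} and~\eqref{eq:D}, there is thus a sequence $\varepsilon\to0$ such that, with probability $1-o(1)$,
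\begin{equation}\label{eq:good}
\cD+\|\Gamma\|_F/n+\|\lb-1\|^2+n\gamma\{\lb<\tfrac12\}\le\varepsilon.
\end{equation}
Fix such an $X^n$. All estimates below are uniform in this choice.

We have $\Q_0=\nu^{\otimes n}$, where $\nu=e^{s\xi}\gamma/\alpha$ and $\alpha=1+a^0_{1,0}\to1$. Set
\[
b_i=\ell_{X_i}e^{-\xi},\qquad m_i=\E_\nu b_i=\frac{1+a^1_{i,0}}{\alpha},\qquad c_i=\frac{b_i}{m_i}-1.
\]
Then $\sum_i(m_i-1)^2=O(\cD)\to0$, and $\prod_im_i=M_1/M_0\to1$ by Lemma~\ref{lem:tilt}. With $W$ as in Lemma~\ref{lem:perm}, we have the identity
\begin{equation}\label{eq:factor}
L=\frac{M_1}{M_0}\,e^T\,W.
\end{equation}

We check that $\eta\to0$. Let $\Sigma$ be the covariance matrix of $(b_i)$ under $\nu$. For $x\in\mathbb R^n$,
\[
\sum_ix_i(b_i-1)=e^{-\xi}\Big[\sum_ix_i(\ell_{X_i}-1)+(\one^\tp x)\big(1-\tau(\lb)\big)\Big].
\]
The function $e^{(s-2)\xi}$ is bounded and $|\tau(v)-1|\le|v-1|$. Hence $\Sigma\preceq C(\Gamma+\|\lb-1\|^2\one\one^\tp)$ for a constant $C$. The Frobenius norm is monotone on positive semidefinite matrices, so $\|\Sigma\|_F/n\to0$. Since $B_{ii'}=\Sigma_{ii'}/(nm_im_{i'})$, we get $\|B\|_F\to0$. Next, $\sum_ib_i=n\lb/\tau(\lb)$ lies in $[0,n]$, and equals $n$ unless $\lb<\frac12$. With $x_i=1/m_i-1$, this gives
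\[
\one^\tp B\one\le\frac2n\Var_\nu\Big(\sum_ib_i\Big)+\frac2n\,x^\tp\Sigma x\le\frac{2n}\alpha\,\gamma\{\lb<\tfrac12\}+2|x|^2\,\frac{\|\Sigma\|_F}n\to0.
\]

Lemmas~\ref{lem:tilt}(ii), \ref{lem:local}, and~\ref{lem:perm}, with $1/n=O(J^2)$, now give $\E_{\Q_0}[\Omega(T)|W-1|]=o(J)$. Apply the inequality $\min\{1,xy\}\ge\min\{1,x\}\min\{1,y\}$ to~\eqref{eq:factor}. We obtain
\[
\E_0\big[\min\{1,L\}\mid X^n\big]\ge(1-o(1))\,M_0\,\E_{\Q_0}\big[\Omega(T)(1-|W-1|)\big]=(1-o(1))\,2e^{-\cE}J.
\]
Averaging over the event~\eqref{eq:good} and using~\eqref{eq:bayes} and~\eqref{eq:RM} completes the proof.
\end{proof}

\subsection{Strong Correlation}
\begin{proof}[Proof of Theorem~\ref{thm:conv}, strong regime]
We use the notation of Section~\ref{sec:strong}. Write $L=e^ZU$, where $U=\sum_\sigma L_\sigma/L_\id\ge1$. The law of $L$ under $\P_{1|\sigma}$ does not depend on $\sigma$, so~\eqref{eq:bayes} gives
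\[
R^*=\E_{1|\id}\min\{1,1/L\}\ge\E_{1|\id}\big[\min\{1,e^{-Z}\}/U\big]=(n!)^{1-s}e^{n\psi(s)}\,\E_\Q[\Omega(Z)/U].
\]
We have $1-1/U\le\min\{1,U-1\}\le\sum_{\sigma\ne\id}(L_\sigma/L_\id)^{s/2}$. By~\eqref{eq:llt}, it suffices to show that
\begin{equation}\label{eq:goal}
\sum_{\sigma\ne\id}\E_\Q\big[\Omega(Z)(L_\sigma/L_\id)^{s/2}\big]=o(v^{-1/2}).
\end{equation}

Up to a common scaling, $\Q$ is the law of two Gaussian databases with correlation $r$, matched by the identity. Thus $\E_\Q(L_\sigma/L_\id)^{s/2}$ is the Bhattacharyya coefficient between this law and the one matched by $\sigma$. Let $\sigma$ move $k$ points and have permutation matrix $\Pi$. The matrix $D=\frac14(\mathbf I+\Pi)(\mathbf I+\Pi)^\tp$ has eigenvalues in $[0,1]$ and trace $n-k/2$. Since $1-r^2x\ge(1-r^2)^x$ on $[0,1]$,
\[
\E_\Q(L_\sigma/L_\id)^{s/2}=\Big(\frac{(1-r^2)^n}{\det(\mathbf I-r^2D)}\Big)^{d/2}\le(1-r^2)^{dk/4}.
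\]
At most $n^k$ permutations move $k$ points. If $k\le n/2$, the contribution of the fixed points to $Z$ is independent of the moved pairs. It has density $O(v^{-1/2})$, by the Fourier argument that gave~\eqref{eq:llt}. These permutations therefore contribute $O(v^{-1/2})\sum_{k\ge2}\beta^k=o(v^{-1/2})$ to~\eqref{eq:goal}. The remaining permutations exist only if $n\ge2$, and contribute at most $2\beta^{n/2}$. Since $v=O(ndr^2)=O(n\ln(n/\beta))=O(n^2/\beta)$, we have $\beta^{n/2}\sqrt v=O(n\beta^{(n-1)/2})\to0$.
\end{proof}

\appendix
\section{Omitted Proofs from Section~\ref{sec:ach}}\label{app:ach}
Write $u_i=(\ell_{X_i}-1)/n$, so that $\lb=1+\sum_iu_i$, and let $\lb_{-i}=\lb-u_i$. For fixed $y$, the variables $u_i(y)\ge-1/n$ are i.i.d.\ with mean zero and variance $\kappa(y)/n^2$. The operator $\mathcal Pf(x)=\int(\ell_x-1)f\dg$ is a contraction of $L^2(\gamma)$ that annihilates constants, and
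\begin{equation}\label{eq:P}
\|\mathcal Pf\|^2=\iint f(y)f(y')\big(K(y,y')-1\big)\dg\dg.
\end{equation}

\subsection{The influence of one user}
\begin{lemma}\label{lem:N}
Assume~\eqref{eq:M} and $|g|,|g'|,|g''|\le A$. Let $h_i=\mathcal P[g(\lb_{-i})]$ and $N_i=\sqrt n\,\|h_i\|$. Then $\E N_i^2\to0$, and $\E e^{tN_i^2}\to1$ for every fixed $t>0$.
\end{lemma}
\begin{proof}
Drop the index $i$. Define $\omega(x)^2=\iint\ell_x(y)\ell_x(y')|K(y,y')-1|\dg\dg$. By Lemma~\ref{lem:moments},
\[
\delta^4\triangleq\|\omega\|^2=\iint K|K-1|\dg\dg\to0.
\]
We use two stability properties of $h$ as a function of the rows of $X^n$.
\begin{enumerate}
\item[(P1)] Replacing one row $x$ by $x'$ moves $h$ by at most $A(\omega(x)+\omega(x'))/n$ in $L^2(\gamma)$. Indeed, the change in $g(\lb_{-i})$ is a sum of two functions bounded in modulus by $A\ell_x/n$ and $A\ell_{x'}/n$, and~\eqref{eq:P} applies to each.
\item[(P2)] Replacing $k$ rows changes $N$ by at most $2A\sqrt k$. Indeed, the change in $g(\lb_{-i})$ is at most $2A$ pointwise and at most $2Ak/n$ in $L^1(\gamma)$.
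\end{enumerate}
By Taylor's theorem, $|\E g(\lb_{-i}(y))-g(1)|\le A\kappa(y)/(2n)$. Together with (P1) and the Efron--Stein inequality, this gives
\begin{equation}\label{eq:EN}
\E N^2=n\|\E h\|^2+n\,\E\|h-\E h\|^2\le\frac{A^2\|\kappa\|^2}{4n}+2A^2\delta^4\to0.
\end{equation}

We now bound the tail of $N$. Since $N\le A\sqrt n$, it is enough to consider levels $\theta\in[1,A\sqrt n]$. Call a row $x$ \emph{bad} if $\omega(x)>\delta\sqrt n/\theta$. This has probability at most $\delta^2\theta^2/n\le\frac12$, so the number $k$ of bad rows is binomial with mean at most $\delta^2\theta^2$. Replace each bad row by an independent draw from $\gamma$ conditioned on not being bad, and let $N'$ be the resulting value of $N$. By (P2) and the Chernoff bound,
\[
\P\{|N-N'|>\theta/3\}\le\P\{k>\theta^2/(36A^2)\}\le(36eA^2\delta^2)^{\theta^2/(36A^2)}.
\]
Also $\E N'\le\E N+2A\delta\theta\le\theta/3$ for large $n$. The new rows are i.i.d. By (P1), the Doob martingale of $N'$ has increments bounded by $2A\delta/\theta$, and its conditional variances sum to at most $4A^2\delta^4$. Freedman's inequality gives $\P\{N'-\E N'>\theta/3\}\le e^{-c\theta^2/\delta}$, with $c>0$ depending only on $A$.

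Altogether, $\P\{N>\theta\}\le2e^{-\lambda\theta^2}$ for all $\theta\ge1$, where $\lambda\to\infty$ does not depend on $\theta$. Since $N\to0$ in probability, the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:func}}
\paragraph{The mean of $F_f$.} Fix $y$, and let $\varphi(x)=f(1+x)$ and $U_k=u_1(y)+\dots+u_k(y)$. Put $H(a,b)=\varphi(a+b)-\varphi(a)-\varphi(b)$, so that
\[
\E\varphi(U_n)-n\,\E\varphi(u_1(y))=\sum_{k=1}^n\E H(U_{k-1},u_k(y)).
\]
The function $H$ vanishes on both axes. Taylor's formula in each variable gives
\begin{multline}\label{eq:taylor}
H(a,b)=a\,\partial_aH(0,b)+b\,\partial_bH(a,0)-ab\,\varphi''(0)\\
+\int_0^a\!\!\int_0^b(a-x)(b-x')\,\varphi^{(4)}(x+x')\,\mathrm dx'\,\mathrm dx.
\end{multline}
For independent centered $a$ and $b$, the first three terms have mean zero. The integral is at most $Aa^2b^2/4$ in modulus. Summing over $k$ and integrating over $y$ yields $|\E F_f-\mu_f|\le A\|\kappa\|^2/(8n)\to0$.

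\paragraph{The fluctuations of $F_f$.} Let $\Delta_i=F_f-n\int f(\lb_{-i})\dg$, and define $h_i$ and $N_i$ as in Lemma~\ref{lem:N} with $g=f'$. Then
\begin{equation}\label{eq:Delta}
|\Delta_i|\le2A,\qquad\Delta_i=h_i(X_i)+r_i,\qquad|r_i|\le\frac{A\kappa(X_i)}{2n}.
\end{equation}
Write $\E^i$ for the conditional expectation given $X_1,\dots,X_i$. Since $F_f-\Delta_i$ does not depend on $X_i$, the Doob martingale of $F_f$ has increments $D_i=\E^i\Delta_i-\E^{i-1}\Delta_i$. Thus $|D_i|\le4A$. As $h_i$ is independent of $X_i$,
\[
v^*\triangleq\sum_i\E^{i-1}D_i^2\le\frac2n\sum_i\E^{i-1}N_i^2+\frac{A^2\|\kappa\|^2}{2n}.
\]
The increments are bounded, so there is $C=C(p,A)$ with $\E^{i-1}e^{2pD_i}\le\exp(C\,\E^{i-1}D_i^2)$. Hence $\E\exp(2p\sum_iD_i-Cv^*)\le1$. By Cauchy--Schwarz, Jensen's inequality, and Lemma~\ref{lem:N},
\[
1\le\E e^{p(F_f-\E F_f)}\le\big(\E e^{Cv^*}\big)^{1/2}\le(1+o(1))\big(\E e^{2CN_1^2}\big)^{1/2}\to1.
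\]
This proves the first claim of (a). The second follows from $x^2\le e^x+e^{-x}-2$.

\paragraph{Part (b).} We have $\int\ell_x|\ell_x-1|\dg\le\kappa(x)+2$ and $\int(\lb_{-i}-1)\dg=0$. Therefore
\[
\Big|\int\ell_{X_i}\,g(\lb)\dg-g(1)\Big|\le\frac{A(\kappa(X_i)+2)}n+|h_i(X_i)|+\frac A2\|\lb_{-i}-1\|^2.
\]
Expanding the fourth power gives $\E\|\lb_{-i}-1\|^4\le3V^2/n^2+\|\kappa\|^2/n^3$. The expectation in (b) is thus $O(\E N_1^2+V^2/n)$, which tends to zero.\qed

\section{Omitted Proofs from Section~\ref{sec:results}}\label{app:results}
\begin{proof}[Proof of Corollary~\ref{cor:third}]
As before, we may assume $V\ge V_0$. By Theorem~\ref{thm:conv} and~\eqref{eq:RM}, the ratio is asymptotic to $e^{V/8-\cE}$. Define
\[
\zeta_s(u)=(1+u)^s-1-su+\tfrac12s(1-s)u^2,\qquad\Delta(s)=n^2\,\E_0\zeta_s(u)=\Lambda(s)+\tfrac12s(1-s)V.
\]
At the minimizer $s$ of $\Lambda$,
\[
V/8-\cE=\Delta(s)+\tfrac12V(s-\tfrac12)^2,\qquad V(s-\tfrac12)=-\Delta'(s)=O(n^2\E_0|u|^3)=O(V^3/n).
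\]

Suppose $t<\infty$. Then either $t=0$ or $V\to\infty$, so $V(s-\frac12)^2\to0$. For $u\ge-\frac12$,
\[
\zeta_s(u)=\tfrac16s(1-s)(2-s)u^3+O(|u|^{7/2}).
\]
Lemma~\ref{lem:moments} gives $n^2\E_0u^3\to t$ and $n^2\E_0|u|^{7/2}=O((V^3/n)^{3/2}V^{-1/8})\to0$. Hence $\Delta(s)\to t/16$ along any sequence $s\to\frac12$.

Suppose $t=\infty$. Fix $t'\in(0,\infty)$ and choose $|\rho'|<|\rho|$ whose value $V'$ satisfies $V'^3=t'n$. The function $u\mapsto\zeta_s(u_+)$ is convex, and differs from $\zeta_s$ by $O(n^{-3})$ on $[-1/n,\infty)$. The function $\ell_x$ for $\rho'$ is the image of the one for $\rho$ under an Ornstein--Uhlenbeck kernel, which preserves $\gamma$. Jensen's inequality and the previous case give $\liminf\Delta(s)\ge t'/16$. Let $t'\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Lemma~\ref{lem:moments} still applies, and hence so do Lemma~\ref{lem:tilt}(i), \eqref{eq:BE}, and~\eqref{eq:sums}. We refine the three estimates in the proof of Lemma~\ref{lem:func}(a) that used $V=o(\sqrt n)$, for the functions $f$ in~\eqref{eq:fs}.

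Suppose $X$ has law $\gamma$, $0\le\epsilon\le2\kappa(X)/n$, and $\E\epsilon=o(V/n)$. Then
\begin{equation}\label{eq:ui}
\E\epsilon^2\le\frac2n\Big(V\,\E\epsilon+\frac{2\|\kappa\|}n\|\kappa-V\|\Big)=o(1/n).
\end{equation}
Let $\vartheta(x)=x^2\min\{1,|x|\}\le|x|^{5/2}$. In the notation of Appendix~\ref{app:ach}, define
\[
\epsilon(y)=\max_k\E\vartheta(U_k)+n\,\E\vartheta(u_1(y)),\qquad\epsilon_i=n\int u_i^2\min\{1,|u_i|+|\lb_{-i}-1|\}\dg.
\]
Then $\epsilon(y)\le2\kappa(y)/n$ and $\epsilon_i\le\kappa(X_i)/n$. Rosenthal's inequality and~\eqref{eq:fivehalf} give $\int\epsilon\dg=o(V/n)$. Also $\E\epsilon_i\le\int\epsilon\dg+\int(\kappa/n)^{3/2}\dg=o(V/n)$. By~\eqref{eq:ui}, both $\|\epsilon\|^2$ and $\E\epsilon_i^2$ are $o(1/n)$.

\emph{The bound~\eqref{eq:EN}.} For $g=f'$,
\[
\E g(\lb_{-i}(y))=g(1)+g''(1)\frac{(n-1)\kappa(y)}{2n^2}+O(\epsilon(y)).
\]
This is within $o(n^{-1/2})$ of a constant in $L^2(\gamma)$. So $n\|\E h_i\|^2\to0$, and Lemma~\ref{lem:N} holds for this $g$.

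\emph{The remainder in~\eqref{eq:Delta}.} We have $r_i=f''(1)\kappa(X_i)/(2n)+O(\epsilon_i)$. Subtracting the constant $\bar r=f''(1)V/(2n)$ from $\Delta_i$ leaves $D_i$ unchanged. The last term in the bound on $v^*$ may therefore be replaced by $2\sum_i\E^{i-1}(r_i-\bar r)^2$. This quantity is bounded by a constant, by~\eqref{eq:Delta}, and its mean tends to zero. All of its exponential moments thus tend to $1$. With one more use of Cauchy--Schwarz, we again get $\E e^{p(F_f-\E F_f)}\to1$.

\emph{The mean.} The integral in~\eqref{eq:taylor} equals $f^{(4)}(1)a^2b^2/4+O(\vartheta(a)b^2+a^2\vartheta(b))$. Hence
\[
\E F_f-\mu_f=f^{(4)}(1)\frac{(n-1)\|\kappa\|^2}{8n^2}+O(\|\epsilon\|\,\|\kappa\|)=\frac t8f^{(4)}(1)+o(1).
\]

For $k=0$ in~\eqref{eq:fs}, we have $f^{(4)}(1)\to-15/16$. Therefore $\E M_b\le(1+o(1))e^{-\cE-15t/128}$ and $(\E M_b^4)^{1/4}=O(e^{-\cE})$. The three estimates above, with~\eqref{eq:EN} and the proof of Lemma~\ref{lem:func}(b), also give $\E\cD=O(1)$. If $\cD\le\sqrt V$, then~\eqref{eq:BE} and~\eqref{eq:sums} give
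\[
\E_{\Q_b}\Omega_b(T)\le\frac{2+o(1)}{\sqrt{2\pi V}}\sim J.
\]
So~\eqref{eq:holder} holds with $\varepsilon$ replaced by $\sqrt V$ and with first term $(1+o(1))J\,\E M_b$. The bracket is still $o(J)$, because $V\to\infty$. By~\eqref{eq:RM}, $R(\phi_T)\le(e^{-15t/128}+o(1))R_{\mathrm M}$.
\end{proof}

\section{Technical Inequalities}\label{app:ineq}
We use the following standard results.
\begin{itemize}
\item \emph{Berry--Esseen and Rosenthal}~\cite{Petrov}. Let $S$ be a sum of independent centered variables $\xi_j$, with $\Var S=v$. The distribution function of $S$ is uniformly within $v^{-3/2}\sum\E|\xi_j|^3$ of that of $\mathcal N(0,v)$. For $p\ge2$, $\E|S|^p\le C_p(v^{p/2}+\sum\E|\xi_j|^p)$.
\item \emph{Efron--Stein}~\cite{BLM}. If $h$ is a function of independent variables and $h^{(j)}$ is its value after resampling the $j$th one, then $\E\|h-\E h\|^2\le\frac12\sum_j\E\|h-h^{(j)}\|^2$. The Hilbert-valued case follows by summing over a basis.
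\item \emph{Freedman}~\cite{Freedman}. A martingale that starts at zero, has increments bounded by $b$, and has conditional variances summing to at most $v$ exceeds $x$ with probability at most $\exp(-x^2/(2v+2bx))$.
\item \emph{Gaussian concentration and Maurey--Pisier}~\cite{BLM,Pisier}. Let $H$ be a function of a standard Gaussian vector. If $H$ is $a$-Lipschitz, then $\P\{H-\E H>x\}\le e^{-x^2/(2a^2)}$. If $H$ is also smooth, then $\E e^{H-\E H}\le\E e^{\pi^2|\nabla H|^2/8}$.
\end{itemize}

\begin{lemma}\label{lem:gauss}
There are absolute constants $\eta_0,C_0>0$ with the following property. Let $B$ be a real positive semidefinite matrix with $\|B\|_F+\one^\tp B\one\le\eta_0$. Let $z=B^{1/2}(G+\mathrm iG')/\sqrt2$, with $G,G'$ independent standard normal vectors. Then $\E\prod_i|1+z_i|^2\le C_0$.
\end{lemma}
\begin{proof}
For $w\in\mathbb C$, let
\[
q_3(w)=\frac{2\operatorname{Re}w^3}{3(1+|w|^2)},\qquad q_4(w)=\frac{|w|^4}{1+|w|^2}.
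\]
There is an absolute constant $C$ such that
\[
\ln|1+w|^2\le2\operatorname{Re}w-\operatorname{Re}w^2+q_3(w)+Cq_4(w).
\]
For $|w|\le\frac12$, this is Taylor's theorem. For $|w|\ge\frac12$, it follows from $\ln|1+w|^2\le2\operatorname{Re}w+|w|^2$ and $q_4(w)\ge|w|^2/5$. Write $Q_k=\sum_iq_k(z_i)$. By H\"older's inequality, it suffices to bound the expectations of
\[
e^{8\operatorname{Re}\sum z_i},\qquad e^{-4\operatorname{Re}\sum z_i^2},\qquad e^{4CQ_4},\qquad e^{4Q_3}.
\]
The first expectation is $\exp(16\,\one^\tp B\one)$. Since $\operatorname{Re}\sum z_i^2=\frac12(G^\tp BG-G'^\tp BG')$, the second is $\det(\mathbf I-16B^2)^{-1/2}$. Both are bounded when $\eta_0$ is small.

For the third, $\sqrt{q_4}$ is Lipschitz on $\mathbb C$, so $\sqrt{Q_4}$ is an $O(\sqrt{\eta_0})$-Lipschitz function of $(G,G')$. Also $\E Q_4\le2\sum_iB_{ii}^2\le2\eta_0^2$. By Gaussian concentration, for any fixed $t$ we have $\E e^{tQ_4}\le2$ once $\eta_0$ is small enough.

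For the fourth, $q_3$ is odd, so $\E Q_3=0$. It is smooth and Lipschitz, with $|\nabla q_3|^2=O(q_4)$. The Maurey--Pisier inequality gives $\E e^{4Q_3}\le\E e^{O(\eta_0)Q_4}$, which is bounded by the previous step.
\end{proof}

\end{document}
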